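# The Exact Range of the Transitivity Criterion — Mapping Kernels with Fixed Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A mapping kernel compares two objects by summing an underlying kernel over prescribed pairs of their components. Shin and Kuboyama proved that the system of pairs is transitive exactly when the sum is positive semidefinite for every positive semidefinite underlying kernel and every projection of the components into its domain. Their proof of necessity chooses the projections, whereas in an application the projections come with the data. We determine exactly for which fixed projections the equivalence remains true. The condition is that the graph joining each object to the labels of its components has no cycle of length at most six. More generally, if equal labels from a designated set are always matched, the condition is that every cycle contains at least four labels, the designated ones counted twice. The original theorem is the case of a disjoint union of stars. We also prove two companion results. For sums of two mapping kernels the threshold moves from six to twenty, and for sums of three or more every cycle must be excluded. Once cycles of length six are allowed, deciding whether a mapping kernel is always positive semidefinite is complete for the universal theory of the reals.

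## 1. Introduction

Suppose that every object $x$ of a space $\chi$ comes with a finite subset $\chi'_x$ of a space $\chi'$, and that $k$ is a positive semidefinite kernel on $\chi'$. By a theorem of Haussler (1999), the convolution kernel

$$K(x,y)=\sum_{(x',y')\in\chi'_x\times\chi'_y}k(x',y') \tag{1}$$

is positive semidefinite. Shin and Kuboyama (2008) restricted the sum to prescribed sets $M_{x,y}\subseteq\chi'_x\times\chi'_y$, and called the result a *mapping kernel*:

$$K(x,y)=\sum_{(x',y')\in M_{x,y}}k(x',y'). \tag{2}$$

Their main theorem identifies transitivity of $\{M_{x,y}\}$ as the criterion for positive semidefiniteness. It quantifies over two things: the kernel $k$, and *projections* $\gamma_x:\chi'_x\to\chi'$ that are applied to the components before $k$ is evaluated. The second quantifier lets one relabel each component of each object independently.

Eq. (2) offers no such freedom, since a component shared by two objects is the same point of $\chi'$ in both. The difference matters. Examples 1 and 2 below are non-transitive systems for which Eq. (2) is positive semidefinite for every positive semidefinite $k$. Thus the known theorem does not tell us when a failure of transitivity can actually produce an indefinite kernel on the given data.

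Our main contribution is to remove the quantifier over projections in every case where it can be removed. We attach a bipartite graph to the projections, and give a necessary and sufficient condition on its cycles for transitivity to be the criterion (Theorem 2). One consequence is that the criterion is correct for Eq. (2), however the sets $\chi'_x$ overlap, provided that every component is matched with itself wherever it occurs.

The closest earlier work is the following.

- Shin and Kuboyama (2007) gave a sufficient condition for polynomials in kernel values to be positive semidefinite, which is also necessary in degree one. Shin (2011) extended the transitivity theorem to countably infinite sums. To our knowledge, the projections for which these criteria remain necessary have not been determined before.
- For finite data and injective $\gamma_x$, the indicator matrix of $\{M_{x,y}\}$ is, up to zero rows and columns, the Choi matrix of the linear map $k\mapsto K$. Transitivity then corresponds to complete positivity (Choi, 1975a), while our question concerns positivity on real symmetric matrices. The two notions are known to differ. Example 1 is the transposition map, and Example 2 is a relative of the biquadratic forms of Choi (1975b) and Choi and Lam (1977).
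- Cui, Qi and Xu (2026) use bipartite graphs without 4-cycles for a different question about biquadratic forms, namely the number of squares needed to represent them.

As a second contribution, we solve the same problem for sums of mapping kernels, where the answer changes twice as the number of summands grows (3.1). We also show that, immediately outside the range of Theorem 2, no polynomial-time criterion exists unless $\mathrm P=\exists\mathbb R$ (3.2). As in the original theorem, $k$ ranges over all positive semidefinite kernels throughout.

## 2. The Mapping Kernel with Fixed Projections

We fix the notation (2.1), recall the known criterion (2.2), and state the main theorem (2.3).

### 2.1. Mapping Systems and Weight Functions

Each *object* $x\in\chi$ has a set $\chi'_x$ of *components*, which may be infinite. Let $E$ be the disjoint union of these sets. A family of projections is a single map $\gamma:E\to\chi'$, and we call $\gamma(a)$ the *label* of $a$. Eq. (2) is the case where $\gamma$ is the inclusion on each $\chi'_x$.

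A *weight function* is a symmetric function $w:E\times E\to\mathbb R$ whose restriction to each $\chi'_x\times\chi'_y$ has finite support. It defines the kernel

$$K(x,y)=\sum_{a\in\chi'_x}\ \sum_{b\in\chi'_y}w(a,b)\,k(\gamma(a),\gamma(b)). \tag{3}$$

A *mapping system* is a weight function with values in $\{0,1\}$, and $M_{x,y}$ is its support in $\chi'_x\times\chi'_y$. It is *transitive* if $w(a,b)=w(b,e)=1$ implies $w(a,e)=1$, where $a,b,e$ need not be distinct. A symmetric real function of two variables is *positive semidefinite* if all its finite principal submatrices are.

**Definition 1.** A weight function is *admissible* for $\gamma$ if the kernel (3) is positive semidefinite for every positive semidefinite $k$ on $\chi'$.

### 2.2. The Transitivity Criterion

In this language, the known result reads as follows.

**Theorem 1** (Shin & Kuboyama, 2008, Theorem 2). *A mapping system is transitive if and only if it is admissible for every choice of $\chi'$ and $\gamma$.*

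Admissibility for a single $\gamma$ is weaker, even in the setting of Eq. (2).

**Example 1.** Let $\chi'_{x_1}=\chi'_{x_2}=\{u_1,u_2\}$ and $M_{x_i,x_j}=\{(u_j,u_i)\}$. Then $K(x_i,x_j)=k(u_j,u_i)$, so the system is admissible. It is not transitive, because $(u_2,u_1)\in M_{x_1,x_2}$ and $(u_1,u_2)\in M_{x_2,x_1}$, while $(u_2,u_2)\notin M_{x_1,x_1}$.

**Example 2.** Let $\chi'_{x_i}=\{u_i,u_{i+1}\}$, with indices modulo 3. Let $M_{x_i,x_i}$ be the identity relation, $M_{x_1,x_2}=\{(u_1,u_2)\}$, $M_{x_2,x_3}=\{(u_2,u_3)\}$ and $M_{x_1,x_3}=\emptyset$. This system is not transitive. With $k_{ij}=k(u_i,u_j)$, its Gram matrix is

$$\begin{bmatrix}k_{11}+k_{22}&k_{12}&0\\ k_{12}&k_{22}+k_{33}&k_{23}\\ 0&k_{23}&k_{33}+k_{11}\end{bmatrix}.$$

We will see in 4.1 that it is admissible.

### 2.3. Definitions and Main Theorem

**Definition 2.** The *incidence graph* $G$ of $\gamma$ is the bipartite multigraph on $\chi\sqcup\chi'$ in which each component $a\in\chi'_x$ is an edge joining $x$ to $\gamma(a)$. Two parallel edges form a cycle of length 2.

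**Definition 3.** A set $C\subseteq\chi'$ is a set of *anchors* if every object has only finitely many components with labels in $C$, and these labels are distinct. A mapping system is *anchored* at $C$ if $w(a,b)=1$ whenever $\gamma(a)=\gamma(b)\in C$.

The empty set is always a set of anchors, and every mapping system is anchored at it.

**Definition 4.** The *index* of a cycle of $G$ is the number of labels on it, with anchors counted twice.

Our main theorem is proved in Section 4.

**Theorem 2.** *For fixed projections $\gamma$ and a set $C$ of anchors, the following are equivalent.*

1. *Every cycle of $G$ has index at least 4.*
2. *A mapping system anchored at $C$ is admissible for $\gamma$ if and only if it is transitive.*

Taking $C=\emptyset$ gives the following.

**Corollary 1.** *Admissibility for $\gamma$ is equivalent to transitivity for all mapping systems if and only if $G$ has no cycle of length 2, 4 or 6.*

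If all components receive different labels, $G$ is a disjoint union of stars. Since transitive systems are admissible for every $\gamma$ (Lemma 1), this case of Corollary 1 already yields Theorem 1.

At the other extreme, take $C=\chi'$ in Eq. (2). Every cycle then passes through at least two anchors, and we obtain the following.

**Corollary 2.** *In Eq. (2), suppose that $(u,u)\in M_{x,y}$ for all $x,y$ and all $u\in\chi'_x\cap\chi'_y$. Then $K$ is positive semidefinite for every positive semidefinite $k$ if and only if the mapping system is transitive.*

## 3. Beyond the Transitivity Criterion

This section states the two companion results. They are proved in Sections 5 and 6.

### 3.1. Sums of Mapping Kernels

Adding $W$ mapping kernels with the same $k$ and $\gamma$ gives a weight function with values in $\{0,1,\dots,W\}$. Every such weight function arises in this way, from its level sets. The role of transitivity is now played by positive semidefiniteness of $w$, which is always sufficient for admissibility. The next theorem says when it is necessary.

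**Theorem 3.** *Put $g(1)=6$, $g(2)=20$, and $g(W)=\infty$ for $W\ge3$. For fixed projections $\gamma$ and an integer $W\geq 1$, the following are equivalent.*

1. *$G$ has no cycle of length at most $g(W)$.*
2. *A weight function with values in $\{0,\dots,W\}$ is admissible for $\gamma$ if and only if it is positive semidefinite.*

### 3.2. The Complexity of Admissibility

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of integer polynomial equations and inequalities over the reals. It contains NP. The class of their complements is $\forall\mathbb R$.

Under condition 1 of Theorem 2, admissibility is decided by inspecting triples of components. The situation changes completely when cycles of index 3 are allowed.

**Theorem 4.** *Deciding whether an explicitly given finite mapping system is admissible for given projections is $\forall\mathbb R$-complete, and in particular coNP-hard. This remains true if $G$ has no cycle of length 2 or 4 and the system becomes transitive on adding one pair and its reverse.*

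Thus the problem is hard already for Eq. (2) when any two objects share at most one component. Biquadratic optimization is known to be NP-hard (Ling et al., 2009), and nonnegativity of general polynomials is known to be $\forall\mathbb R$-complete (Ouaknine and Worrell; see Schaefer et al., 2024, entry A3). The point of Theorem 4 is that hardness survives with coefficients 0 and 1, a single missing pair, and the weakest failure of our cycle condition.

## 4. Proof of Theorem 2

### 4.1. Key Lemmas

For $z\in\mathbb R^E$ supported on the components of finitely many objects, write $w[z]=\sum_{a,b}w(a,b)z_az_b$. This is a finite sum. Given a finitely supported $c\in\mathbb R^\chi$ and any $f\in\mathbb R^{\chi'}$, we give each edge joining $x$ to $u$ the *value* $c_xf_u$. Let $z(c,f)$ be the vector of these values, and put

$$Q(c,f)=w[z(c,f)].$$

The first two lemmas are elementary. Lemma 1(b) is implicit in Shin and Kuboyama (2008), and Lemma 2 is a standard fact about rank-one matrix completion.

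**Lemma 1.** *(a) A weight function is admissible if and only if $Q(c,f)\ge0$ for all $c,f$. In particular, positive semidefinite weight functions are admissible.*

*(b) For a mapping system, the following are equivalent: it is transitive; it is positive semidefinite; its principal submatrices of order at most 3 are positive semidefinite.*

*Proof.* (a) For $k(u,v)=f_uf_v$ we have $\sum_{x,y}c_xc_yK(x,y)=Q(c,f)$. For general $k$, the left side is linear in $k$ and involves finitely many labels. On these labels, $k$ is a sum of kernels of the form $f_uf_v$.

(b) A transitive system is an equivalence relation on a subset of $E$. Hence $w[z]=\sum_B(\sum_{a\in B}z_a)^2\geq 0$, where $B$ runs over the classes.

Now suppose that the submatrices of order at most 3 are positive semidefinite, and let $w(a,b)=1$ with $a\ne b$. Then $w(a,a)=w(b,b)=1$, so the quadratic form vanishes at $\mathbf 1_a-\mathbf 1_b$. This vector therefore lies in the null space of the submatrix on $\{a,b,e\}$ for every $e$. Thus $w(a,e)=w(b,e)$, which gives transitivity. □

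**Lemma 2.** *(a) On a finite forest, every assignment of nonzero numbers to the edges is the vector of values of some nowhere zero $c,f$. Hence every assignment is a limit of such vectors.*

*(b) If the values along a cycle are $z_1,s_1,\dots,z_n,s_n$ in this order, then $\prod z_i=\prod s_i$.*

*Proof.* For (a), put 1 at a root of each tree and solve for the other vertices one edge at a time. In (b), both sides equal the product of $c$ and $f$ over the vertices of the cycle. □

Call a symmetric matrix *critical* if it is not positive semidefinite but all its proper principal submatrices are. The next inequality supplies the counterexamples for both Theorem 2 and Theorem 3.

**Proposition 1.** *Let $A$ be a critical integer matrix of order $n\ge2$ with $\det A=-1$. If $z,s\in\mathbb R^n$ satisfy $\prod z_i=\prod s_i$, then*

$$z^{\mathsf T}Az+\sum_{i=1}^n s_i^2\ge0 .$$

*Proof.* We may assume $z^{\mathsf T}Az<0$. Scaling $z$ and $s$ by a common factor, we may then assume $z^{\mathsf T}Az=-1$. By interlacing, the form $\langle p,q\rangle=p^{\mathsf T}Aq$ has signature $(n-1,1)$. It is therefore positive definite on the hyperplane $z^\perp=\{p:\langle p,z\rangle=0\}$.

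Let $b_i$ be the $i$-th column of the integer matrix $B=A^{-1}$. Then $\langle b_i,b_j\rangle=B_{ij}$ and $\langle b_i,z\rangle=z_i$. Hence $b_i=-z_iz+y_i$ with $y_i\in z^\perp$, and

$$B_{ij}=-z_iz_j+\langle y_i,y_j\rangle .$$

The cofactor formula and criticality give $B_{ii}\le0$, that is, $\langle y_i,y_i\rangle\le z_i^2$. The Cauchy–Schwarz inequality on $z^\perp$ now yields $|B_{ij}|\le2|z_iz_j|$.

If $B_{ij}=0$ for some $i\ne j$, the form is nonpositive on the plane spanned by $b_i$ and $b_j$. This is impossible, because that plane contains a nonzero vector of $z^\perp$. Since $B$ is integral, we conclude that $|z_iz_j|\ge1/2$ for all $i\ne j$.

Multiplying over the $n$ cyclically consecutive pairs gives $\prod z_i^2\ge2^{-n}$. By the inequality of arithmetic and geometric means,

$$\sum s_i^2\ge n\Big(\prod z_i^2\Big)^{1/n}\ge\frac n2\ge1. \qquad\square$$

Let $T(d_1,\dots,d_n)$ be the tridiagonal matrix with diagonal $d_1,\dots,d_n$ and with 1 in every position adjacent to the diagonal. The matrices $T(0,0)$ and $T(1,1,1)$ are critical and have determinant $-1$.

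**Lemma 3.** *Let $Z$ be a cycle of $G$ of length $2n$, and let $W\geq 1$. Suppose that $n=1$, or that there is a critical matrix $A$ of order $n$ with determinant $-1$ and entries in $\{0,\dots,W\}$. Then some weight function with values in $\{0,\dots,W\}$, supported on pairs of edges of $Z$, is admissible but not positive semidefinite.*

*Proof.* If $Z$ consists of parallel edges $a,b$, put $w(a,b)=w(b,a)=1$ and $w=0$ elsewhere. The two edges always have the same value, so $Q\ge0$, although $w$ contains $T(0,0)$.

If $n\ge2$, let $w$ be $A$ on the odd-numbered edges of $Z$, the identity matrix on the even-numbered edges, and zero elsewhere. It is not positive semidefinite, and $Q\ge0$ by Lemma 2(b) and Proposition 1. □

Example 2 is this construction with $A=T(1,1,1)$.

### 4.2. (1) Implies (2)

Transitive systems are admissible by Lemma 1. Conversely, let $w$ be an admissible mapping system anchored at $C$. By condition 1, $G$ has no parallel edges, so we may write $xu$ for the edge joining $x$ to $u$.

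**Step 1: components with the same anchor as label have equal rows.** Let $\gamma(a)=\gamma(a')=u\in C$, and let $b$ have label $v$. We claim that $w(a,b)=w(a',b)$. This is clear if $v=u$, so assume $v\ne u$.

Let $X$ be the set of objects of $a,a',b$. Let $X_u$ and $X_v$ be the sets of neighbours of $u$ and $v$ in $X$, and put $\ell_u=\sum_{x\in X_u}c_x$ and $\ell_v=\sum_{y\in X_v}c_y$. For $c$ supported on $X$ and $f$ supported on $\{u,v\}$,

$$Q=f_u^2\,\ell_u^2+2f_uf_v\,q+f_v^2\,q',\qquad q=\sum_{x\in X_u}\sum_{y\in X_v}w(xu,yv)\,c_xc_y,$$

where $q'$ is a quadratic form in the variables $c_y$ with $y\in X_v$.

From $Q\ge0$ we get $q^2\le\ell_u^2q'$. Thus $q$ vanishes on the hyperplane $\ell_u=0$, and $q=\ell_um$ for a linear form $m$. We have $m^2\le q'$ off this hyperplane, and hence everywhere by continuity. In particular, $m=\sum_{y\in X_v}m_yc_y$.

*Case $v\notin C$.* The sets $X_u$ and $X_v$ share at most one object, since two would give a cycle of index 3. The monomials $c_xc_y$ for $(x,y)\in X_u\times X_v$ are therefore distinct. Comparing coefficients in $q=\ell_um$ gives $w(xu,yv)=m_y$, which does not depend on $x$.

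*Case $v\in C$.* Here $q'=\ell_v^2$, so $m=t\ell_v$ and $q=t\ell_u\ell_v$ for a constant $t$. Compare the coefficients of $c_x^2$ if some $x$ lies in $X_u\cap X_v$, and those of any $c_xc_y$ with $(x,y)\in X_u\times X_v$ otherwise. This shows that $t$ is a value of $w$, so $t\in\{0,1\}$. Setting $c=1$ on $X$ shows that $t$ is also the average of the numbers $w(xu,yv)\in\{0,1\}$. Hence they all equal $t$.

This proves the claim. It follows that $w[z]$ depends on the coordinates with a given anchor as label only through their sum.

**Step 2: small principal submatrices are positive semidefinite.** Let $z$ be supported on a set $F$ of at most three components. We show that $w[z]\ge0$.

Let $X$ be the set of objects of $F$, and let $H$ be the subgraph of $G$ induced on $X\cup(\gamma(F)\setminus C)$. It has at most three labels and no anchors, so it is a forest by condition 1. For each $u\in\gamma(F)\cap C$, choose $a_u\in F$ with label $u$, and put $\zeta_u=\sum_{\gamma(a)=u}z_a$. Define $\ell_u$ as in Step 1, using the present $X$.

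For $c,f$ given on the vertices of $H$, let $\tilde z(c,f)$ equal $c_xf_v$ on each edge $xv$ of $H$, $\zeta_u$ on each $a_u$, and zero elsewhere. Suppose first that $\ell_u(c)\ne0$ for every $u\in\gamma(F)\cap C$. Set $f_u=\zeta_u/\ell_u(c)$ for these $u$, and extend $c$ and $f$ by zero. Step 1 gives

$$w[\tilde z(c,f)]=Q(c,f)\ge0 .$$

Such $c$ are dense in $\mathbb R^X$, so $w[\tilde z(c,f)]\ge0$ for all $c,f$ on $H$.

By Lemma 2(a), we can let the values on the edges of $H$ tend to the corresponding coordinates of $z$. Then $w[\tilde z(c,f)]$ tends to $w[z]$, again by Step 1. Hence $w[z]\ge0$, and $w$ is transitive by Lemma 1(b).

### 4.3. (2) Implies (1)

Let $Z$ be a cycle of index at most 3. We construct an anchored system that is admissible but not transitive. Let $w_C$ be the transitive system whose classes are the nonempty sets $\gamma^{-1}(u)$ with $u\in C$. It satisfies the finiteness requirement by Definition 3.

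**Case 1: $Z$ contains no anchor.** Its length is 2, 4 or 6. Lemma 3, with $T(0,0)$ or $T(1,1,1)$ in the last two cases, gives an admissible non-transitive mapping system $w_Z$ on the edges of $Z$. The systems $w_C$ and $w_Z$ involve disjoint sets of components. Their sum is anchored, admissible and not transitive.

**Case 2: $Z$ contains an anchor $u$.** Definition 3 excludes parallel edges at $u$. So $Z$ has two objects $x,y$ and exactly one further label $v\notin C$. Denote its edges by $xu,xv,yu,yv$.

Add $xv$ to the class $\gamma^{-1}(u)$ of $w_C$. The result is transitive, and hence admissible. Now delete the pair $(yu,xv)$ and insert the pair $(xu,yv)$, together with their reverses. This leaves $Q$ unchanged, because

$$(c_yf_u)(c_xf_v)=(c_xf_u)(c_yf_v).$$

The new system is therefore admissible, and it is still anchored. It is not transitive, since $yv$ is related to $xu$ but not to itself. □

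## 5. Proof of Theorem 3

### 5.1. (1) Implies (2)

We use the following theorem of Kumar, Rao and Singhi (1982): *if a finite simple graph has an adjacency eigenvalue below $-2$, then so does one of its induced subgraphs on at most ten vertices.* The doubling of indices in the next proof is modelled on Hoffman's construction of generalized line graphs.

**Lemma 4.** *A finite symmetric matrix $A$ with entries in $\{0,1,2\}$ is positive semidefinite if all its principal submatrices of order at most 10 are.*

*Proof.* A zero diagonal entry forces a zero row. If $A_{ab}=2$ with $a\ne b$, then $A_{aa}=A_{bb}=2$, and the argument of Lemma 1(b) shows that rows $a$ and $b$ are equal. Deleting a zero or repeated row, together with its column, does not affect positive semidefiniteness. We may thus assume that the diagonal entries are 1 or 2 and the others are 0 or 1.

Form $A'$ by replacing each index $a$ with $A_{aa}=1$ by two copies $a^+,a^-$, repeating its row and column. Define $A^*$ by

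$$z^{\mathsf T}A^*z=z^{\mathsf T}A'z+\sum_{a:\,A_{aa}=1}(z_{a^+}-z_{a^-})^2 .$$

The principal submatrices of $A'$ of order at most 10 are positive semidefinite, and hence so are those of $A^*$. Moreover, $A^*-2I$ is the adjacency matrix of a simple graph. The quoted theorem shows that $A^*$ is positive semidefinite. Restricting to vectors with $z_{a^+}=z_{a^-}$ for all such $a$ gives the same for $A$. □

Assume condition 1, and let $w$ take values in $\{0,\dots,W\}$ and fail to be positive semidefinite. Then $w[z]<0$ for some $z$ with finite support $F$ satisfying $2|F|\le g(W)$. This follows from Lemma 1(b) for $W=1$, from Lemma 4 for $W=2$, and from the definition for $W\ge3$.

The endpoints of $F$ induce a subgraph with at most $2|F|$ vertices, which is a forest by condition 1. Take $c,f$ supported on these vertices. By Lemma 2(a), $z$ is a limit of vectors $z(c,f)$, so $Q$ takes a negative value. Thus $w$ is not admissible. The converse is Lemma 1(a).

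### 5.2. (2) Implies (1)

By Lemma 3, it suffices to find critical matrices with determinant $-1$ and entries in $\{0,\dots,W\}$, of every order $n$ with $2\le n\le g(W)/2$. For $W=1$ we have $T(0,0)$ and $T(1,1,1)$.

**Case $W\ge3$.** We use the insertion rule from the theory of friezes (Conway & Coxeter, 1973). Let $T(d_1,\dots,d_n)$ be critical with determinant $-1$, and let $q$ be its quadratic form. Replace two adjacent diagonal entries $d_i,d_{i+1}$ by $d_i+1,\,1,\,d_{i+1}+1$. With $y$ as the new variable, the new quadratic form is

$$q(z_1,\dots,z_i,-z_{i+1},\dots,-z_n)+(z_i+y+z_{i+1})^2 .$$

The change of variables is unimodular, so the determinant is still $-1$. The form is nonnegative when some $z_j=0$. When $y=0$, it equals

$$q(z_1,\dots,z_i,0,\dots,0)+q(0,\dots,0,z_{i+1},\dots,z_n)+z_i^2+z_{i+1}^2\ge0 .$$

Hence the new matrix is critical.

One insertion turns $(1,1,1)$ into $(2,1,2,1)$. From then on, always insert between an adjacent 1 and 2. This replaces $(1,2)$ by $(2,1,3)$, or $(2,1)$ by $(3,1,2)$. The step can therefore be repeated indefinitely, and no entry exceeds 3.

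**Case $W=2$.** Orders 2, 3 and 4 were obtained above. For $5\le n\le10$, take a tree consisting of a centre and three paths, called arms, with $1$, $2$ and $n-4$ vertices. Let $A$ be its adjacency matrix plus $2I$, except that the diagonal entry at the far end of the third arm is 1. Up to signs, these are Gram matrices of the hyperbolic Dynkin diagrams $BE_n$. We verify directly what we need.

Apply Gaussian elimination to each arm from its far end. An arm of $j$ vertices with diagonal $2,\dots,2$ has pivots $2,\frac32,\dots,\frac{j+1}j$, and subtracts $\frac j{j+1}$ from the central entry. An arm ending in 1 has all pivots equal to 1, and subtracts 1. The last pivot of $A$ is therefore

$$2-\tfrac12-\tfrac23-1=-\tfrac16,$$

and $\det A=2\cdot3\cdot1\cdot(-\frac16)=-1$.

If one vertex is deleted, all pivots in the arms remain positive. This settles the deletion of the centre. If the deleted vertex lies in the first, second or third arm, the central pivot is at least

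$$2-\tfrac23-1,\qquad 2-\tfrac12-\tfrac12-1,\qquad 2-\tfrac12-\tfrac23-\tfrac{n-5}{n-4},$$

respectively. All three are nonnegative for $n\le10$. Thus $A$ is critical. □

## 6. Proof of Theorem 4

Membership in $\forall\mathbb R$ follows from Lemma 1(a). For hardness, we turn a system of equations into a mapping system that is inadmissible exactly when the equations are solvable. The single missing pair will force certain edges to have doubly exponentially large values whenever $Q<0$. This makes all remaining errors negligible.

### 6.1. The Equations

The following problem is $\exists\mathbb R$-complete (Abrahamsen et al., 2018, Theorem 7): *given equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$, decide whether they have a solution in $[1/2,2]^n$.*

For each $i\le n$, replace the range constraint by a new unknown $\xi_{n+i}$ and the equation

$$2\xi_i^2+2\xi_{n+i}^2-5\xi_i-8\xi_{n+i}+10=0. \tag{4}$$

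Its left side equals $2(\xi_i-\frac54)^2+2(\xi_{n+i}-2)^2-\frac98$. We obtain an equivalent system $p_1=\dots=p_r=0$ in $d=2n\le2r$ real unknowns, all of whose solutions have positive coordinates. With $\xi_0=1$, each $p_j$ is a sum of at most 27 *terms* $\pm\xi_i\xi_l$, repetitions allowed.

We also use Theorem 1 of Jeronimo, Perrucci and Tsigaridas (2013). *Let a subset of $\mathbb R^d$, $d\ge2$, be defined by $m$ weak polynomial inequalities. Suppose that these polynomials and a further polynomial $\Phi$ have integer coefficients of absolute value at most $H$, and degrees at most an even number $D$. If the minimum of $\Phi$ on a compact connected component is nonzero, its absolute value is at least*

$$\big(2^{4-d/2}\max\{H,2d+2m\}\,D^d\big)^{-d2^dD^d}.$$

Apply this to $\Phi=\sum p_j^2$ on $[-4,4]^d$, with $D=4$, $m=2d$ and $H=729r$. The bound is at least $2^{-38r^2 64^r}$. Put

$$J=20r,\qquad \Lambda=2^{2^J},\qquad\delta=1/\Lambda .$$

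Since $r\,2^{26}\delta^2$ is smaller than that bound, we have the following.

**Lemma 5.** *If some $\xi\in[-4,4]^d$ satisfies $|p_j(\xi)|\le2^{13}\delta$ for all $j$, then the system has a solution.*

### 6.2. The Construction

We build a bipartite graph $G$, which determines the objects, components and labels. We also partition its edges into *blocks*. In formulas, the name of an edge stands for its value.

**The equation graph $G_0$.** Replace each term $\pm\xi_i\xi_l$ of each $p_j$ by $\pm\alpha_i\beta_l$. Add to these $r$ bilinear polynomials the polynomials $\alpha_i\beta_0-\alpha_0\beta_i$ for $1\le i\le d$. Take objects $y_0,\dots,y_d$ and labels $v_0,\dots,v_d$, and write $\alpha_i=c_{y_i}$ and $\beta_i=f_{v_i}$.

For each occurrence of a term $\pm\alpha_i\beta_l$, join $y_i$ to $v_l$ by a path through new vertices. Read from $y_i$, the path consists of:

- one pair of consecutive edges if the sign is $+$, and two such pairs if it is $-$;
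- one edge, called the *term edge*;
- a final pair of consecutive edges.

Each pair is a block, and the term edges of each polynomial form a block. Let $e_0=O(r)$ be the number of edges of $G_0$.

**The ladder.** Put $N=13+3J+3e_0$. Take new objects $x_1,\dots,x_N$ and labels $u_1,\dots,u_N$, with the edges

$$L_i=x_iu_i\ \ (i\le N),\qquad S_i=x_{i+1}u_i\ \ (i<N),\qquad D_i=x_iu_{i+2}\ \ (i\le N-3),$$

and the $3e_0$ *output edges* $O_i=x_iu_{i+6}$ for $8+3J\le i\le N-6$. By Lemma 2(b),

$$D_iS_iS_{i+1}=L_iL_{i+1}L_{i+2},\qquad O_iS_i\cdots S_{i+5}=L_i\cdots L_{i+6}. \tag{5}$$

The sets $\{L_1,L_2,L_3\}$, $\{S_i\}$ and $\{D_i,L_{i+3}\}$ are blocks.

**The guards.** For each edge $e$ of $G_0$, join its ends by a further path $g_1,\dots,g_5$ through four new vertices. Then

$$e\,g_2g_4=g_1g_3g_5. \tag{6}$$

The edges $g_2$ and $g_4$ are singleton blocks. Each of $g_1,g_3,g_5$ forms a block with an output edge, every output edge being used once.

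**The mapping system.** Relate two edges if they lie in the same block, except that $L_1$ and $L_2$ are not related to each other. Then

$$Q=Q_0+\sum_{B\ne\{L_1,L_2,L_3\}}\Big(\sum_{e\in B}e\Big)^2,\qquad Q_0=(L_1+L_2+L_3)^2-2L_1L_2. \tag{7}$$

The graph has $O(r)$ edges, none of them parallel, and is constructed in polynomial time. Cycles in $G_0$ have length at least 10, and cycles through a guard have length at least 6. The ladder is a separate connected component, in which $x_i$ is adjacent to $u_j$ only if $j-i\in\{-1,0,2,6\}$. The six positive differences of this set are distinct, so the ladder has no 4-cycle. Thus the instance satisfies the restrictions of Theorem 4.

### 6.3. A Solution Makes $Q$ Negative

Let $\xi$ be a solution and let $\tau>0$. Put $\alpha_i=\tau\xi_i$ and $\beta_i=\xi_i$. In each pair on a path of $G_0$, give the middle vertex the number $\tau$ if it is an object and 1 if it is a label. Give the two ends of the pair opposite numbers, working inwards from $y_i$ and $v_l$. Each term edge then equals its term, and all blocks of $G_0$ sum to zero. Every edge of $G_0$ equals $\tau$ times a nonzero constant.

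On the spanning path $L_1,S_1,L_2,\dots,L_N$ of the ladder, use Lemma 2(a) to prescribe

$$L_1=L_2=1,\qquad L_3=-1,\qquad S_i=1/N,\qquad L_{i+3}=-N^2L_iL_{i+1}L_{i+2}.$$

Then $Q_0=-1$, and $D_i+L_{i+3}=0$ by (5). The output edges have nonzero values independent of $\tau$.

Consider the guard of an edge $e$, with $g_1,g_3,g_5$ paired with outputs $O,O',O''$. Choose the numbers at its four new vertices so that

$$g_1=-O,\qquad g_2=\tau^{-1/2},\qquad g_3=-O',\qquad g_4=-OO'O''\tau^{1/2}/e .$$

Eq. (6) gives $g_5=-O''$. As $\tau\to\infty$, both $g_2$ and $g_4$ tend to zero. By (7), $Q$ tends to $-1+(N-1)/N^2<0$.

### 6.4. A Negative Value of $Q$ Gives a Solution

Suppose that $Q(c,f)<0$. Then $Q_0<0$, and we scale $c$ so that $Q_0=-1$. By (7), the squares of all the other block sums add up to less than 1. Write $\lambda_i=|L_i|$ and $P_i=\lambda_i\lambda_{i+1}\lambda_{i+2}$.

**Step 1: the first three edges.** The identities

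$$Q_0=(L_1+L_3)^2+(L_2+L_3)^2-L_3^2=(L_1+L_3)^2+L_2^2+2L_2L_3$$

give $\lambda_3\ge1$ and $\lambda_2\lambda_3\ge\frac12$. With $t=|L_1+L_2+L_3|$, we also have $2L_1L_2=1+t^2$.

If $t\ge\frac12$, it follows that $P_1\ge\frac58$. If $t\le\frac12$, we use

$$|L_1+L_2|\ge2\sqrt{L_1L_2}=\sqrt{2+2t^2}\ge\frac{7+t}5,$$

where the last step is the Cauchy–Schwarz inequality. This gives $\lambda_3\ge(7-4t)/5$, and so

$$P_1\ge\frac{(1+t^2)(7-4t)}{10}\ge\frac{7-4t+5t^2}{10}\ge0.62 .$$

Hence $P_1\ge0.62$ in both cases.

**Step 2: growth along the ladder.** Suppose that $P_i>0$ with $i\le N-3$, and put $\varepsilon=|D_i+L_{i+3}|$. We have $2|S_iS_{i+1}|\le S_i^2+S_{i+1}^2<1-\varepsilon^2$. By (5),

$$|D_i|\ge \frac{2P_i}{1-\varepsilon^2}\ge2P_i(1+\varepsilon^2).$$

Therefore

$$\lambda_{i+3}\ge2P_i+2P_i\varepsilon^2-\varepsilon\ge 2P_i-\frac1{8P_i}. \tag{8}$$

The right side increases with $P_i$. Starting from Step 1, we obtain the following bounds from left to right.

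| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $P_i\ge$ | $0.62$ | $1/2$ | $3/4$ | $1$ | $15/8$ |
| $\lambda_{i+3}\ge$ | $1$ | $3/4$ | $4/3$ | $15/8$ | $2$ |

When $P_i\ge1$, (8) gives $\lambda_{i+3}\ge P_i$. Hence $\lambda_i\ge2$ for all $i\ge8$. Induction on $j$ then gives $\lambda_i\ge2^{2^j}$ for $i\ge8+3j$.

Since $|S_i|<1$, (5) shows that every output edge has absolute value at least $\Lambda$. In every guard we therefore have $|g_1|,|g_3|,|g_5|\ge\Lambda-1$, while $|g_2|,|g_4|<1$. By (6), every edge $e$ of $G_0$ satisfies

$$|e|\ge(\Lambda-1)^3\ge\Lambda .$$

**Step 3: reading off the solution.** All $\alpha_i$ and $\beta_i$ are now nonzero. Put $\xi_i=\alpha_i/\alpha_0$. We write $1\pm\eta$ for any number in $[1-\eta,1+\eta]$, and note that $\delta<10^{-4}$.

In a block of $G_0$ with two edges, the sum has absolute value less than 1, so the ratio of the edges is $-(1\pm\delta)$. Each path has at most three pairs. Hence every term edge equals its term multiplied by $1\pm4\delta$.

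For a constant term of (4), this gives $|\alpha_0\beta_0|\ge\Lambda/2$. For the two-edge block of $\alpha_i\beta_0-\alpha_0\beta_i$, it gives

$$\frac{\beta_i}{\beta_0}=\xi_i\,\frac{(1\pm4\delta)(1\pm\delta)}{1\pm4\delta}=\xi_i(1\pm10\delta).$$

Consequently, each term edge of $p_j$, divided by $\alpha_0\beta_0$, equals the corresponding term of $p_j(\xi)$ multiplied by $1\pm15\delta$.

Let $R=\max_{0\le i\le d}|\xi_i|\ge1$. The block of $p_j$ has at most 27 edges, and its sum has absolute value less than 1. Thus

$$|p_j(\xi)|\le2\delta+27\cdot15\,\delta R^2\le407\,\delta R^2. \tag{9}$$

If $R\ge4$, the polynomial (4) containing a coordinate of absolute value $R$ is at least $2(R-2)^2-\frac98>R^2/4$, which contradicts (9). So $R<4$, and (9) gives $|p_j(\xi)|\le2^{13}\delta$ for all $j$. By Lemma 5, the system has a solution. □
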